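# Corrected uplift regression: a short proof and a missing term

Claude

*Autonomous unpublished manuscript*

**Abstract**
The main theorem of Rudaś and Jaroszewicz (2018) concerns a two-stage estimator for linear uplift regression. It asserts that the first stage is unbiased, that the second stage is unbiased, and that the second stage has the same normal limit as the difference of two separate least squares fits. We give a short treatment based on an exact formula for the estimation error, which makes the technical lemma of the original proof unnecessary. The formula also shows that the theorem cannot be proved as printed. The first assertion is true, the second is false, and the third needs more than a finite variance of the predictors. We prove the first, replace the second with the exact bias, and prove the third in every case covered by the original argument, as well as under a tail condition which we show to be sharp. Finally, we add one explicit term to the estimator and obtain a version which, under this condition, satisfies all three assertions.

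**Keywords** Uplift modeling · Linear regression · Complete randomization · Bias

## 1 Introduction

A shop which mails discount codes wants to know how much more a customer will spend because of the code. No customer can be observed both with and without it, so the shop mails a randomly chosen treatment group and keeps the other customers as controls. Uplift regression uses the two groups to estimate the gain as a function of the customer's features.

Suppose that the expected response of a customer with feature row $x$ is $x\beta^T$ under treatment and $x\beta^C$ without it. The parameter of interest is then $\beta^U=\beta^T-\beta^C$. Rudaś and Jaroszewicz (2018), below RJ, proposed a *corrected* estimator $\hat\beta^U_c$. It first computes an estimate $\hat\beta^*$ of a weighted average $\beta^*$ of $\beta^T$ and $\beta^C$, and then regresses reweighted residuals on the features. Their main result, Theorem 4, makes three claims for completely randomized data whose predictors have mean zero and finite covariance:

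* **(A)** $\hat\beta^*$ is unbiased for $\beta^*$;
* **(B)** $\hat\beta^U_c$ is unbiased for $\beta^U$;
* **(C)** $\hat\beta^U_c$ has the same normal limit as the *double model*, which fits the two groups separately.

Our aim is a simpler proof. We show that the error of $\hat\beta^U_c$ consists of two terms linear in the noise and one term quadratic in the imbalance between the groups. Expectations can be read off this formula, and the central limit theorem is needed only for the noise terms (Theorem 1).

The quadratic term also limits what can be proved: **claim (B) is false, and claim (C) is false for sufficiently heavy-tailed predictors.** Theorem 1 therefore departs from the printed statement in these two places, and Theorem 2 shows that both departures are forced. Theorem 3 restores (B) by modifying the estimator. The proof of Theorem 1 uses neither of the later theorems and no result of RJ.

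### 1.1 Literature overview

We begin with covariate adjustment in randomized experiments and then turn to uplift regression itself.

Regression adjustment is known to bias estimates of the *average* treatment effect in finite samples (Freedman 2008; Lin 2013). Lei and Ding (2021) reduce this bias using leverages, and Chang et al. (2021) remove it exactly. Two works in this line are particularly close to ours. Lu et al. (2023) observe that using the pooled covariance matrix makes the adjusted estimator quadratic in the assignment, and they subtract an estimate of the resulting leverage bias. Our bias formula and its correction are analogues of theirs for uplift coefficients. Abadie et al. (2025, Sect. 3.2) express the deviation of a reweighted response from its mean by an identity which, up to scaling, is the second one in our Eq. 3.

Regression on a transformed response was used for individual effects by Tian et al. (2014), among others. Asiaee et al. (2023) discuss, outside linear models, why the function corresponding to $x\beta^*$ is the best one to subtract from the response. Later work of Rudaś and Jaroszewicz (2019, 2023) studies shrinkage and regularization. We know of no proof of (A)–(C) besides the one offered by RJ, and of no earlier correction.

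That proof rests on a lemma about general reweighted regressions (RJ, Lemma 1). The lemma evaluates expectations of matrix ratios by symmetry, introduces artificial residuals, computes their conditional means and variances, and recenters them in each group to obtain a limit theorem. It is then applied to both stages of the estimator. We keep RJ's idea of comparing $\hat\beta^U_c$ with the estimator which uses the true $\beta^*$, and their observation that the imbalance tends to zero. The lemma, with its matrix expectations and artificial residuals, is replaced by two identities between coefficient vectors.

### 1.2 Notation and assumptions

We work in the model of RJ. A prime denotes transposition, superscripts $T$ and $C$ refer to the two groups, and $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. For random quantities, $\to$ means convergence in probability and $\xrightarrow{d}$ convergence in distribution.

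The rows $x_1,\dots,x_n$ of $X\in\mathbb R^{n\times p}$ are independent and identically distributed (i.i.d.), with mean zero and nonsingular covariance matrix $\Sigma$. Record $i$ belongs to group $g_i\in\{T,C\}$ and has response

$$y_i=x_i\beta^{g_i}+\varepsilon_i. \tag{1}$$

Given $X$ and $g$, the errors are independent, and the law of $\varepsilon_i$ depends only on $g_i$. It has mean zero and variance $(\sigma^{g_i})^2$.

Write $S=X'X$ and $L=S^{-1}X'$, so that $LX=I$. Like RJ, we take $X$ to have full column rank. This is no restriction in limit statements, since $S/n\to\Sigma$.

We compute expectations conditionally on $X$, and these always exist. Averaging over $X$ gives the unconditional expectation whenever the estimator has one, as any claim of unbiasedness presupposes.

#### 1.2.1 Randomization

Randomization is *complete*: the group sizes $n^T=q^Tn>0$ and $n^C=q^Cn>0$ are fixed, and $g$ is uniform over the assignments with these sizes and independent of $X$. In limits, $q^T$ and $q^C$ stay fixed while $n$ runs through the values for which $q^Tn$ is an integer. Our statistics do not depend on the order of the records, so when studying their limits we may treat $g$ as fixed.

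Let $W$ and $V$ be the diagonal matrices with entries

$$w_i=\begin{cases}1/q^T & \text{if } g_i=T,\\ -1/q^C&\text{if } g_i=C,\end{cases}\qquad 
v_i=\begin{cases}q^C/q^T & \text{if } g_i=T,\\ q^T/q^C&\text{if } g_i=C.\end{cases}$$

Directly from the definition,

$$\mathrm E(w_i\mid X)=0,\qquad \sum_i w_i=0,\qquad \sum_i w_i^2=\frac{n}{q^Tq^C}. \tag{2}$$

## 2 Theoretical analysis of the corrected estimator

This section states the main theorem and then explains why it has to differ from the printed one. All three theorems of the paper are proved in the Appendix.

### 2.1 The estimator and its error

In our notation, Definition 3 of RJ reads as follows.

**Definition 1** The *corrected uplift regression estimator* is

$$\hat\beta^U_c=LW(y-X\hat\beta^*),\qquad\text{where}\quad \hat\beta^*=LVy.$$

The target of the first stage and the asymptotic covariance of the double model are

$$\beta^*=q^C\beta^T+q^T\beta^C,\qquad \Omega=\left(\frac{(\sigma^T)^2}{q^T}+\frac{(\sigma^C)^2}{q^C}\right)\Sigma^{-1}.$$

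We need two further quantities, a contrast of the coefficients and a matrix measuring the imbalance between the groups:

$$c=(q^C)^2\beta^T-(q^T)^2\beta^C,$$

$$D=LWX=\Big(\frac Sn\Big)^{-1}\Big(\frac1{n^T}\sum_{g_i=T}x_i'x_i-\frac1{n^C}\sum_{g_i=C}x_i'x_i\Big).$$

**Theorem 1** *In the model of Sect. 1.2:*

1. $\mathrm E(\hat\beta^*\mid X)=\beta^*$;
2. $\mathrm E(\hat\beta^U_c\mid X)=\beta^U-Bc$, *where* $B=\mathrm E(D^2\mid X)$;
3. $\sqrt n\,(\hat\beta^U_c-\beta^U+D^2c)\xrightarrow{d}\mathcal N(0,\Omega)$;
4. $\sqrt n\,(\hat\beta^U_c-\beta^U)\xrightarrow{d}\mathcal N(0,\Omega)$, *provided that at least one of the following holds:*

$$\mathrm E\|x_1'x_1c\|^2<\infty, \tag{M1}$$

$$\mathrm E\min\{n,\ \|x_1\|^4/\sqrt n\}\to0. \tag{M2}$$

Part 1 is claim (A) and part 4 is claim (C). Both conditions hold if the predictors have finite fourth moments.

Condition (M1) is used, but not stated, by RJ. It says exactly that the covariance matrix $\Delta$ of their Lemma 1 exists when the lemma is applied to $\hat\beta^*$. Part 4 thus covers every case that their argument covers.

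Condition (M2) already holds if $\mathrm E\|x_1\|^{8/3}<\infty$. Indeed, the minimum tends to zero pointwise and is at most $n^{1/3}(\|x_1\|^4/\sqrt n)^{2/3}=\|x_1\|^{8/3}$, so dominated convergence applies.

### 2.2 Why the printed statement must change

Claim (B) fails even for two records with bounded predictors.

**Example 1** Let $p=1$ and $n^T=n^C=1$, and let $x_i$ be uniform on $\{-2,-1,1,2\}$. All assumptions of RJ hold and all expectations in question exist. Here $c=\beta^U/4$ and $D=\pm2(x_1^2-x_2^2)/(x_1^2+x_2^2)$. Hence $D^2/4$ equals $0$ or $9/25$, each with probability $1/2$, and

$$\mathrm E\,\hat\beta^U_c=\tfrac{41}{50}\,\beta^U .$$

This can be checked from Definition 1 alone. Take $\beta^T=1$ and $\beta^C=0$, and drop the noise, which does not affect the mean. If the treated record has $x_1=1$ and the control has $x_2=2$, then $y=(1,0)'$ and $\hat\beta^*=1/5$. So $W(y-X\hat\beta^*)=(8/5,4/5)'$ and $\hat\beta^U_c=16/25$. The same value arises whenever $|x_1|\ne|x_2|$, and otherwise the estimate is $1$. The average is $41/50$.

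The error in RJ occurs in the proof that their remainder $\beta_2$ has mean zero. There the matrix $\sum_{g_i=T}x_i'x_i$ is moved outside an expectation conditional on $X$ alone. That matrix depends on $g$, and so does the residual vector which it multiplies.

The next theorem shows that Example 1 is typical and that (M2) is sharp. Let $H=XL$, and let $h_i=x_iS^{-1}x_i'$ be its diagonal entries, the leverages.

**Theorem 2** *In the model of Sect. 1.2:*

1. *The matrix $B$ is given by*
$$B=\frac{1}{(n-1)q^Tq^C}\Big(nS^{-1}\sum_ih_i\,x_i'x_i-I\Big).$$
2. *If $p\ge2$, there is no sample size and no predictor distribution for which $\hat\beta^U_c$ is unbiased for all $\beta^T,\beta^C$.*
3. *The convergence $\sqrt n(\hat\beta^U_c-\beta^U)\xrightarrow{d}\mathcal N(0,\Omega)$ holds for all $\beta^T,\beta^C$ if and only if (M2) holds.*

**Example 2** Let $p=1$ and let $x_i$ have Student's distribution with $5/2$ degrees of freedom, which has mean zero and finite variance. The expectation in (M2) is at least $nP(|x_1|>n^{3/8})$, which grows like $n^{1/16}$. Claim (C) therefore fails for some coefficients, although its printed hypotheses hold.

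## 3 An unbiased version of the corrected estimator

The matrix $B$ can be computed from $X$, and $c$ is linear in the unknown coefficients. The bias can therefore be estimated and removed, as Chang et al. (2021) and Lu et al. (2023) do for average effects.

**Definition 2** The *debiased uplift regression estimator* is

$$\hat\beta^U_u=\hat\beta^U_c+B\hat c,\qquad\text{where}\quad \hat c=q^Tq^C\,LWVy .$$

**Theorem 3** *In the model of Sect. 1.2:*

1. $\mathrm E(\hat\beta^U_u\mid X)=\beta^U$;
2. *under (M2),* $\sqrt n(\hat\beta^U_u-\beta^U)\xrightarrow{d}\mathcal N(0,\Omega)$.

Only the pooled matrix $S$ is inverted, so the feature which motivated the estimator of RJ is preserved.

## 4 Evaluation for Gaussian predictors

The synthetic experiments of RJ use $x_i\sim\mathcal N(0,I)$ and $q^T=q^C=1/2$. In this setting the bias can be evaluated without simulation.

Let $n\ge p+2$, so that $\mathrm E\|L\|^2=\mathrm E\operatorname{Tr}S^{-1}=p/(n-p-1)$ is finite (Muirhead 2005). By the Cauchy–Schwarz inequality, $\hat\beta^U_c=LW(I-HV)y$ and $D^2=LWHWX$ are integrable. Rotational invariance makes $\mathrm E B$ a multiple of $I$. It also makes $H$ the projection onto a uniformly random $p$-dimensional subspace. Hence $h_i\sim\mathrm{Beta}(p/2,(n-p)/2)$ and $\mathrm E h_i^2=p(p+2)/(n(n+2))$. Taking the trace in part 1 of Theorem 2 and using $c=\beta^U/4$, we get

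$$\mathrm E\,\hat\beta^U_c=(1-\kappa)\beta^U,\qquad \kappa=\frac{(p+1)n-2}{(n-1)(n+2)}.$$

For $p=100$ and $n=200,\ 1000,\ 10000$, three of the settings used by RJ, $\kappa$ is about $0.50$, $0.10$ and $0.01$. In the smallest of these samples the estimator recovers, on average, half of the true uplift. This does not conflict with the small squared errors which RJ report, since shrinkage can reduce squared error.

## 5 Conclusions, limitations and future research

One error formula gives both the mean and the limit distribution of the corrected uplift regression estimator. The conclusion of RJ that it matches the double model asymptotically stands under a mild tail condition. The estimator is biased, and an explicit extra term removes the bias.

Our analysis assumes linear responses, and the limit results keep $p$ fixed. We have run no experiments and do not claim that removing the bias lowers the mean squared error. Comparing the two estimators when $p$ is proportional to $n$ is a natural next question.

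## Appendix: Proofs

**Proof (of Theorem 1)** For either value of $g_i$,

$$w_i(\beta^{g_i}-\beta^*)=\beta^U,\qquad v_i\beta^{g_i}-\beta^*=w_ic. \tag{3}$$

Indeed, since $q^T+q^C=1$, we have $\beta^T-\beta^*=q^T\beta^U$ and $(q^C/q^T)\beta^T-\beta^*=c/q^T$. Exchanging $T$ and $C$ fixes $\beta^*$ and changes the signs of $\beta^U$ and $c$, which gives the control case.

Multiplying Eq. 3 by $x_i$ and using Eq. 1, we get

$$W(y-X\beta^*)=X\beta^U+W\varepsilon,\qquad Vy-X\beta^*=WXc+V\varepsilon .$$

Apply $L$ to both equalities. The second becomes

$$\hat\beta^*-\beta^*=Dc+LV\varepsilon. \tag{4}$$

The first becomes $\hat\beta^U_c+D(\hat\beta^*-\beta^*)=\beta^U+LW\varepsilon$, that is,

$$\boxed{\ \hat\beta^U_c-\beta^U=LW\varepsilon-DLV\varepsilon-D^2c.\ } \tag{5}$$

*Parts 1 and 2.* In Eqs. 4 and 5 the terms containing $\varepsilon$ have mean zero given $(X,g)$. Moreover, $\mathrm E(D\mid X)=L\,\mathrm E(W\mid X)X=0$. Both parts follow.

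*Part 3.* Fix $g$. The law of large numbers gives $S/n\to\Sigma$ and $D\to\Sigma^{-1}(\Sigma-\Sigma)=0$. By the central limit theorem for i.i.d. vectors, the two independent sums

$$Z^G=n^{-1/2}\sum_{g_i=G}x_i'\varepsilon_i,\qquad G\in\{T,C\},$$

converge in distribution to $\mathcal N(0,q^G(\sigma^G)^2\Sigma)$. By Slutsky's theorem,

$$\sqrt n\,LW\varepsilon=(S/n)^{-1}\big(Z^T/q^T-Z^C/q^C\big)\xrightarrow{d}\mathcal N(0,\Omega).$$

The vector $\sqrt n\,LV\varepsilon$ has the same form with other constant weights, so it is bounded in probability and $\sqrt n\,DLV\varepsilon\to0$. Now use Eq. 5.

*Part 4.* We must show that $\sqrt n\,D^2c\to0$. If the $z_i$ are i.i.d. and square integrable, then by Eq. 2 the sum $\sum_iw_iz_i$ has mean zero and

$$\mathrm E\Big\|\sum_iw_iz_i\Big\|^2\le\frac{n\,\mathrm E\|z_1\|^2}{q^Tq^C}. \tag{6}$$

Under (M1), take $z_i=x_i'x_ic$. Then $\sqrt n\,Dc=(S/n)^{-1}n^{-1/2}\sum_iw_iz_i$ is bounded in probability, and multiplying by $D\to0$ gives the claim.

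Under (M2), take $z_i=x_i'x_i\mathbf 1\{\|x_i\|^4\le n^{3/2}\}$. For $\eta>0$, a union bound and Markov's inequality give

$$P(\|X'WX\|>\eta n^{3/4})\le nP(\|x_1\|^4>n^{3/2})+\frac{\mathrm E\|z_1\|^2}{q^Tq^C\eta^2\sqrt n}.$$

Each term is at most a constant times the expectation in (M2). Hence $n^{1/4}D=(S/n)^{-1}n^{-3/4}X'WX\to0$, and squaring gives the claim. □

The remaining proofs concern sharpness and the debiased estimator. We will use Lévy's inequality in the following form (Ledoux and Talagrand 1991, Proposition 2.3): for independent symmetric real random variables $\xi_1,\dots,\xi_m$ and $a>0$,

$$P\big(\max_i|\xi_i|>a\big)\le2P\Big(\Big|\sum_i\xi_i\Big|>a\Big). \tag{7}$$

The truncation above and the symmetrization below are the classical tools for weak laws of large numbers (Feller 1971).

**Proof (of Theorem 2)** *Part 1.* The $w_i$ are exchangeable and independent of $X$. By Eq. 2, $\mathrm E w_i^2=1/(q^Tq^C)$, and $\mathrm E w_iw_j=-1/((n-1)q^Tq^C)$ for $i\neq j$. Therefore

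$$\mathrm E(WHW\mid X)=\frac{n\operatorname{diag}(h_1,\dots,h_n)-H}{(n-1)q^Tq^C}.$$

The formula follows from $D^2=L(WHW)X$ and $LHX=I$.

*Part 2.* Since $\sum_ih_i=p$, the Cauchy–Schwarz inequality gives

$$\operatorname{Tr}B=\frac{n\sum_ih_i^2-p}{(n-1)q^Tq^C}\ge\frac{p(p-1)}{(n-1)q^Tq^C}>0 .$$

As $\beta^T$ and $\beta^C$ vary, $c$ ranges over $\mathbb R^p$. Unbiasedness for all coefficients would thus imply $\mathrm E B=0$, contradicting this bound.

*Part 3.* Sufficiency is part 4 of Theorem 1. For necessity, take $c=ke_j$, where $e_j$ is a coordinate vector and $k>0$. By assumption and by part 3 of Theorem 1, $k\sqrt nD^2e_j$ is the difference of two sequences which both converge in distribution to $Z\sim\mathcal N(0,\Omega)$. So for $\eta>0$,

$$\limsup_n P(\|\sqrt nD^2e_j\|>\eta)\le2P(\|Z\|\ge k\eta/2).$$

The left side does not depend on $k$. Letting $k\to\infty$ shows that $\sqrt nD^2\to0$.

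The matrix $D$ is similar to the symmetric matrix $A=S^{-1/2}X'WXS^{-1/2}$, so $\sqrt n\|A\|^2=\sqrt n\operatorname{Tr}D^2\to0$. Since $S/n\to\Sigma$, it follows that $n^{-3/4}X'WX\to0$. Taking the trace, with $u_i=\|x_i\|^2$, we obtain

$$n^{-3/4}\sum_iw_iu_i\to0 .$$

Fix $g$, replace the $u_i$ of the treatment group with independent copies $\bar u_i$, and subtract the two sums. This gives $n^{-3/4}\sum_{g_i=T}(u_i-\bar u_i)\to0$. Put $\pi_n=P(|u_1-\bar u_1|>n^{3/4})$, where record 1 is taken to be treated. By Eq. 7, $(1-\pi_n)^{n^T}\to1$, and hence $n\pi_n\to0$. Since

$$\pi_n\ge P(u_1>2n^{3/4})\,P(\bar u_1\le n^{3/4})$$

and the last factor tends to one, $nP(\|x_1\|^4>4n^{3/2})\to0$.

The admissible values of $n$ form an arithmetic progression and tail probabilities are monotone. Thus $f(t)=t^{2/3}P(\|x_1\|^4>t)$ tends to zero as $t\to\infty$, and it is bounded on $(0,\infty)$. By dominated convergence,

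$$\mathrm E\min\{n,\|x_1\|^4/\sqrt n\}=n\int_0^1P(\|x_1\|^4>sn^{3/2})\,ds=\int_0^1s^{-2/3}f(sn^{3/2})\,ds\to0 .$$

This is (M2). □

**Proof (of Theorem 3)** The weight $q^Tq^Cw_iv_i$ equals $(q^C)^2/q^T$ in the treatment group and $-(q^T)^2/q^C$ in the control group. Hence $\mathrm E(q^Tq^Cw_iv_iy_i\mid X)=x_ic$ and $\mathrm E(\hat c\mid X)=c$. As $B$ is a function of $X$, part 1 follows from part 2 of Theorem 1.

The law of large numbers in each group gives $\hat c\to c$. By part 4 of Theorem 1, it remains to show that $\sqrt nB\to0$. The formula for $B$ and the bound $h_i\le\|S^{-1}\|\|x_i\|^2$ give

$$\sqrt n\,\|B\|\le\frac{n}{(n-1)q^Tq^C}\Big(\|(S/n)^{-1}\|^2R_n+\sqrt{p/n}\Big),\qquad R_n=n^{-3/2}\sum_i\|x_i\|^4 .$$

Finally, $\mathrm E\min\{1,R_n\}\le n\,\mathrm E\min\{1,n^{-3/2}\|x_1\|^4\}$, which tends to zero by (M2). So $R_n\to0$. □
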